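# Minimax Mixtures of Finite State Predictors on a Hierarchy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider sequential prediction under the square loss against all linear combinations of the $K$ finite state (FS) predictors defined by a hierarchy of depth $h$. Vanli et al. obtained regret $O(\sqrt{n\log K})$ and, under a decorrelation assumption, a steady-state excess mean square error (MSE) of first order in the learning rate. We show that the minimax regret is $\Theta(s^{2/3}n^{1/3})$, where $s$ is the weighted number of states of the combination. The optimal time-averaged excess MSE is therefore $\Theta((s/n)^{2/3})$. The upper bound holds for every bounded sequence and does not depend on the size or depth of the hierarchy. A deterministic, parameter-free algorithm attains it up to a factor $O(\log^2(nh))$ with $O(h^2\log n)$ operations per sample. A randomized algorithm attains it up to a factor $O(h^{4/3}\log(nh))$ with $O(h)$ expected operations per sample.**

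***Index Terms*—Sequential prediction, finite state predictors, hierarchical models, minimax regret, excess mean square error.**

## I. Introduction

### A. Preliminaries

A state dependent predictor must decide how finely to divide its state space. Coarse states are trained quickly, whereas fine states describe the data better. A hierarchy of equivalence classes offers all resolutions together. Each cut through it is an FS predictor, and a weighted combination of cuts can be more accurate than any single cut.

Vanli, Gokcesu, Sayin, Yildiz and Kozat [1] run the exponentiated gradient (EG) algorithm over all $K$ cuts with $O(h)$ operations per sample. Its regret after $n$ samples is $O(\sqrt{n\log K})$. Their Theorem 1 assumes a small learning rate $\mu$ and that two quantities in the recursion are asymptotically uncorrelated. It then gives the steady-state value

$$\mathrm{MSE}=\frac{2\sigma_o^2}{2-\mu\,\mathrm{Tr}\{\boldsymbol\Lambda\bar{\boldsymbol J}^T\}},\tag{1}$$

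where $\sigma_o^2$ is the MSE of the best convex combination and the trace depends on the source. The excess in (1) is of order $\mu$. Reducing $\mu$ lengthens the transient, and the best compromise guarantees an excess of order $\sqrt{(\log K)/n}$.

We determine how fast the excess MSE can be made to vanish. The answer depends on the average number $s$ of states of the FS predictors in the competing combination. This number can be small even when the combination uses every class of the hierarchy.

### B. Relevant Work

Context tree weighting and the pruning algorithms derived from it [2]–[4] give square loss regret proportional to the number of states of a *single* FS predictor. They do not compete with combinations.

For convex combinations, EG [5] and its parameter-free relatives [6], [7] have bounds in terms of the relative entropy to a prior. With a context tree prior, these bounds are $\tilde O(\sqrt{sn})$. For a large unstructured family of predictors, the order $\sqrt n$ cannot be improved [8].

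Regression on the $N$ class outputs gives regret $O(N\log n)$ [9], [10]. Sparsity bounds [11] replace $N$ by the number of classes that receive nonzero weight, which can be $N$ even when $s\le2$. The logarithmic bound of [12] requires strong convexity in the weights. In the undertraining regime $N\ge n$ that motivates [1], the best earlier guarantee that we know is thus $\tilde O(\sqrt{sn})$.

Regret of order $n^{1/3}$ is familiar from nonparametric regression. It follows nonconstructively from suitable entropy bounds [13], and chaining algorithms attain it for Lipschitz functions on an interval [14], [15]. The tree nodes in those algorithms represent constants. Here the class outputs are arbitrary and may be almost collinear. Wang [16] recently found minimax rates for Gaussian denoising of flows on trees, which involves a different polytope and observation model.

### C. Contributions

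We prove that the minimax regret is $\Theta(s^{2/3}n^{1/3})$, with no logarithmic gap, and we give two efficient algorithms that approach it. The resulting MSE bounds hold at every data length without independence or stationarity assumptions.

We use several known ideas:

- The growth rule is a slowed form of incremental parsing [17].
- The rotation array is the QR form of recursive least squares [18], used to partial out regressors in the manner of Frisch and Waugh.
- The chains are a form of heavy path decomposition [19].
- The correction step uses gradient descent with known dynamics [20], the separation of magnitude from direction [21], and the multiplicative update of [22].
- The remaining arguments use Maurey's random approximation, Assouad's lower bound method, and subsampling as in label efficient prediction [23].

The main new algorithmic step is to correct, at a cost polynomial in $h$, the disturbance that rarely visited classes cause in the least squares fit of their ancestors (Lemmas 3 and 4).

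### D. Organization of the Paper

Section II defines the problem. Section III-A states the main theorem, and Sections III-B and III-C construct the efficient algorithms. Section IV gives the lower bound, and Section V concludes. Proofs are in the appendices.

## II. Combinations of Finite State Predictors

A *hierarchy* is a finite rooted tree of depth $h\ge1$ in which every internal node has at least two children. Its nodes are the equivalence classes.

In round $t$, the current state determines a root-to-leaf path $\Pi_t$. Each class $v\in\Pi_t$ supplies an arbitrary prediction $x_{t,v}\in[-1,1]$, and we put $x_{t,v}=0$ off the path. The algorithm outputs $\hat d_t\in[-1,1]$ and then observes $d_t\in[-1,1]$.

An *FS predictor* is a set $P$ of nodes, called its states, that meets every root-to-leaf path exactly once. It outputs $\sum_{v\in P}x_{t,v}$. Let $T_P$ consist of $P$ and all ancestors of its nodes. Then $|T_P|\le2|P|$.

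A weight vector $w\in\mathbb R^K$, indexed by the FS predictors, gives the output

$$f_t=\sum_P w_P\sum_{v\in P}x_{t,v}=\sum_v u_vx_{t,v},\qquad u_v=\sum_{P\ni v}w_P .$$

Its *weighted number of states* and the regret against it are

$$s(w)=\sum_P|w_P|\,|P|,\qquad R_n(w)=\sum_{t=1}^n\left[(d_t-\hat d_t)^2-(d_t-f_t)^2\right].$$

Note that $\|u\|_1\le s(w)$ and $R_n(w)\le4n$.

We write $L=\ln(4nh)$, and $C$ denotes an absolute constant that may change between occurrences. Operations on real numbers and access to a child of a node have unit cost. Storage for a node is created on first use.

We use two published results.

*Fact 1 ([23, Ch. 3]):* Consider countably many predictors with outputs in $[-1,1]$ and prior weights $\pi_j>0$ with $\sum_j\pi_j\le1$. For every $j$, the accumulated square loss of their exponentially weighted average with rate $1/8$ exceeds that of predictor $j$ by at most $8\ln(1/\pi_j)$.

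*Fact 2 ([9], [10]):* For feature vectors $\psi_t$ and $|d_t|\le1$, the Vovk–Azoury–Warmuth predictor satisfies, for every $n$ and every vector $\beta$,

$$\sum_{t\le n}(d_t-\hat d_t)^2\le\sum_{t\le n}(d_t-\langle\beta,\psi_t\rangle)^2+\|\beta\|_2^2+\ln\det\Big(I+\sum_{t\le n}\psi_t\psi_t^T\Big).$$

Clipping its output to $[-1,1]$ preserves this inequality.

## III. Prediction at the Minimax Rate

### A. Regret and Mean Square Error

**Theorem 1:** For every hierarchy there are sequential predictors with the following guarantees. Each holds for all $n$, all data sequences, and all $w\in\mathbb R^K$ with $s(w)\le s$, where $s\ge1$.

(a) A deterministic predictor, which knows neither $s$ nor $n$, satisfies
$$R_n(w)\le C\,s^{2/3}n^{1/3}.$$

(b) A deterministic predictor, which knows neither $s$ nor $n$ and uses $O(h^2\log(t+1))$ operations in round $t$, satisfies
$$R_n(w)\le C\,s^{2/3}n^{1/3}L^2.$$

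(c) A randomized predictor, which knows $s$ but not $n$ and uses $O(h)$ expected operations per round, satisfies
$$\mathbb E R_n(w)\le C\,s^{2/3}n^{1/3}h^{4/3}L$$
on every sequence fixed in advance.

*Proof:* See Appendices A, E and F. ■

On the complete binary hierarchy, $K\ge2^{2^{h-1}}$. Hence $h\le1+\log_2\log_2K$, and every convex $w$ has $s(w)\le2\log_2K$. Part (a) therefore improves the order of the bound of [1] against every convex combination. It improves the order $\sqrt{sn}$ by the factor $(n/s)^{1/6}$. By Fact 1, predictor (c) can also be mixed with the algorithm of [1], which retains both guarantees at cost $O(h)$.

For random data, the time-averaged excess MSE is $\mathrm{EMSE}_n(w)=\mathbb ER_n(w)/n$.

**Corollary 1:** Let the data have any joint distribution, independent of the internal randomness of predictor (c), and let $s(w)\le s$ with $s\ge1$.

(i) For data in $[-1,1]$, the three predictors have $\mathrm{EMSE}_n(w)$ at most $C(s/n)^{2/3}$ times $1$, $L^2$ and $h^{4/3}L$, respectively.

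(ii) For unbounded data, put $Y_t=\max\{|d_t|,\max_v|x_{t,v}|\}$. If the variables $Y_t^2$ are uniformly integrable, then clipped versions of the three predictors satisfy $\limsup_n\mathrm{EMSE}_n(w)\le0$. If the $Y_t$ are uniformly sub-Gaussian, the bounds in (i) hold with an extra factor $O(\log^2(n+1))$ and an added term $O(s^2/n)$, whose constant depends on the tails.

*Proof:* See Appendix B. ■

In particular, whenever the steady-state limits exist, (1) is replaced by $\mathrm{MSE}\le\sigma_o^2$. A decreasing learning rate would also remove the excess of EG in the limit. The gain here is the rate, which Section IV shows to be optimal.

### B. Efficient Sequential Combination

Fix a horizon $n\ge2$ and an integer $1\le\tau\le n$. For the analysis, also fix $w$ with $s(w)\le s$, where $1\le s\le n$. Sums over time and norms of sequences refer to the first $m\le n$ rounds.

The algorithm uses least squares for frequently visited classes and multiplicative updates for the others. A rare class affects the least squares fit at its ancestors, and through them it affects other branches. Following each effect separately would require work for every class seen so far. We instead track their sum on blocks of nodes.

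*1) Growth of the Mature Classes:* Initially only the root is *mature*, and every other node has a counter equal to zero. At the end of round $t$, we increase the counter of the shallowest immature node of $\Pi_t$, if there is one. A node matures when its counter reaches $\tau$.

The set $A_t$ of nodes that are mature during round $t$ is closed under taking ancestors. The immature parts of an FS predictor and of the combination are

$$\phi_t^P=\sum_{v\in P\setminus A_t}x_{t,v},\qquad \phi_t=\sum_Pw_P\phi_t^P=\sum_{v\notin A_t}u_vx_{t,v}.$$

**Lemma 1:** We have $|A_m|\le1+m/\tau$, $\ \|\phi^P\|_2^2\le2\tau|P|$, and $\sum_t\sum_{v\notin A_t}|u_v|x_{t,v}^2\le2\tau s$.

*Proof:* See Appendix C. ■

*2) A Rotation Array:* Let $a_1,\dots,a_k$ be the mature nodes of $\Pi_t$, deepest first. Given angles $\alpha_{t,a}\in(-\pi/2,\pi/2)$, the *array* is the following linear system, with one register $\theta_a$ for each node. On input $y_t$, set $\sigma=y_t$. For $a=a_1,\dots,a_k$ in turn, apply

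$$(\theta_a,\sigma)\leftarrow(\theta_a\cos\alpha_{t,a}+\sigma\sin\alpha_{t,a},\ \ \sigma\cos\alpha_{t,a}-\theta_a\sin\alpha_{t,a}).\tag{2}$$

The output is the final value of the signal $\sigma$. In terms of the registers before the round, it equals $\gamma_ty_t-\langle\kappa_t,\theta\rangle$, where

$$\gamma_t=\prod_{i}\cos\alpha_{t,a_i},\qquad \kappa_{t,a_i}=\sin\alpha_{t,a_i}\prod_{j>i}\cos\alpha_{t,a_j}.$$

For all other nodes, put $\alpha_{t,a}=\kappa_{t,a}=0$. Each round is an orthogonal transformation, so $\gamma_t^2+\|\kappa_t\|_2^2=1$. We write $\theta_t[y]$ for the registers before round $t$ when the input sequence is $y$ and the initial registers are zero.

The angles are chosen through one auxiliary run for each node $b$, called *column $b$*. Its input is $x_{t,b}\mathbf 1\{b\in A_t\}$. Its registers $G_{ab}$ start at $G_{bb}=1/n$ and $G_{ab}=0$ for $a\ne b$. For $b=a_1,\dots,a_k$ in turn, set

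$$\tan\alpha_{t,b}=\sigma/G_{bb},$$

where $\sigma$ is the signal that reaches $b$ in column $b$. The rotation at $b$ makes this signal zero and replaces $G_{bb}$ by $(G_{bb}^2+\sigma^2)^{1/2}$.

If $\phi$ were known, a good prediction would be

$$F_t=\phi_t+\gamma_t^{-1}\langle\kappa_t,\theta_t[d]-\theta_t[\phi]\rangle .\tag{3}$$

**Lemma 2:** Every column has zero output, and only the columns $a_1,\dots,a_k$ change in round $t$. Moreover:

(i) $\sum_t\kappa_{t,a}^2\le3L$ for each node $a$, and $\sum_t(1-\gamma_t^2)\le3L|A_m|$.

(ii) $\sum_t\gamma_t^2(d_t-F_t)^2\le\sum_t(d_t-f_t)^2+1$.

*Proof:* See Appendix C. ■

*3) Blocks:* The *size* of a mature node is the number of mature nodes in its subtree, including itself. Its *rank* is $\lfloor\log_2(\text{size})\rfloor$. A node acquires rank $0$ when it matures.

Whenever a node acquires a rank $r$, we inspect its parent after all sizes have been updated. If the parent has rank $r$, the node is appended to the parent's *chain* of rank $r$. Otherwise, or if it is the root, the node starts a new chain of rank $r$. Positions in a chain are numbered from $1$ and never change.

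The positions $2^i,\dots,2^{i+1}-1$ of such a chain form a *block* $B$ of *type* $(r,i)$ and *capacity* $c_B=2^i$. A node in one of these positions is a *member* of $B$ while its rank is $r$. At any time, each mature node is a member of exactly one block. A subscript $B$ on a vector denotes its restriction to the current members.

For an input $y$ and zero initial registers, let $W_B[y]$ be the energy that enters $B$. This is the sum of the squares of:

- the signal reaching the deepest member of $B$ on $\Pi_t$, for every round in which there is such a member;
- the register of each node at the moment it becomes a member of $B$.

**Lemma 3:** Every chain is a downward path, and the members of a block that lie on $\Pi_t$ are consecutive. Moreover, $W_B[\phi]\le\|\phi\|_2^2$ and

$$\sum_B\sqrt{c_BW_B[\phi]}\le CL^{3/2}s\sqrt\tau .\tag{4}$$

*Proof:* See Appendix D. ■

*4) Summary of the Algorithm:* Each block keeps a vector $\zeta_B$ in the Euclidean unit ball, with one entry per member. An entry is zero when its node joins the block and is deleted when the node leaves. We form two correction terms for each node and one for each block:

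$$z_{t,(v,\pm)}=\pm\gamma_tx_{t,v}\mathbf 1\{v\notin A_t\},\qquad z_{t,B}=-\langle\kappa_{t,B},\zeta_{t,B}\rangle .$$

Term $j$ has a weight $\omega_{t,j}$, initially $\epsilon=(nh)^{-3}$. Its learning rate is $\mu_j=1/(2\sqrt\tau)$ for a node term and $\mu_B=1/(2\sqrt{c_B})$ for a block term.

**Algorithm 1** (round $t$):

1. Advance the columns, obtaining the angles, $\gamma_t$ and $\kappa_t$.
2. Compute
$$q_t=\gamma_t^{-1}\Big(\langle\kappa_t,\theta_t[d]\rangle+\sum_j\omega_{t,j}z_{t,j}\Big),\tag{5}$$
and clip $q_t$ to $[-1,1]$ to obtain $\hat d_t$.
3. Observe $d_t$. Set $g_t=\gamma_t(d_t-\hat d_t)/2$ and $\omega_{t+1,j}=\omega_{t,j}(1+\mu_jg_tz_{t,j})$.
4. For each block with a member on $\Pi_t$, replace $\zeta_B$ by the projection of $\zeta_B-\mu_Bg_t\kappa_{t,B}$ onto the unit ball. Then apply to $\zeta_B$ the rotations (2) of its members, starting from $\sigma=0$, and discard the outgoing signal.
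5. Feed $d_t$ to the array to obtain $\theta_{t+1}[d]$.
6. Update the counter, the ranks and the blocks.

A round involves at most $h+1$ columns, each with at most $h+1$ rotations. It also involves $O(h)$ blocks, each with at most $h+1$ members. Its cost is therefore $O(h^2)$.

**Lemma 4:** Let $\nu_B=\sqrt{W_B[\phi]}$. For every block $B$,

$$\sum_tg_t\langle\kappa_{t,B},\nu_B\zeta_{t,B}-\theta_{t,B}[\phi]\rangle\le2L\nu_B\sqrt{c_B}.\tag{6}$$

For every correction term $j$ and every $0\le\nu\le n^2$,

$$\sum_tg_tz_{t,j}(\nu-\omega_{t,j})\le\frac{\epsilon+5L\nu}{\mu_j}+\nu\mu_j\sum_tz_{t,j}^2 .\tag{7}$$

**Proposition 1:** For all $m\le n$, Algorithm 1 satisfies

$$R_m(w)\le C\left(\frac{Ln}{\tau}+L^{5/2}s\sqrt\tau\right).$$

*Proof:* See Appendix E for both statements. ■

*Remark 1:* In terms of the learning rate $\mu=1/(2\sqrt\tau)$, the excess MSE is $\tilde O(\mu^2+s/(\mu n))$. The corresponding bound for EG is $O(\mu+(\log K)/(\mu n))$. The first order term in (1) has thus become a second order term.

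### C. Implementation With Complexity Linear in the Depth

We make two changes to Algorithm 1.

First, each mature node $a$ receives a private array, with its own columns and with registers for $a$ and its ancestors. This array is used only when $a$ is the deepest mature node of $\Pi_t$. It forms a single block of capacity $h+1$. The counters and node terms are unchanged.

Second, after predicting, we toss an independent coin. With probability $1/h$ we perform all updates. Otherwise we leave the entire state unchanged.

Appendix F shows that a prediction now costs $O(h)$, so a round has expected cost $O(h)$. It also proves the bound in Theorem 1(c).

## IV. A Matching Lower Bound

**Theorem 2:** Let $2\le s\le n$, and consider a complete binary hierarchy with $2^h\ge2s^{2/3}n^{1/3}$. For every predictor, randomized or not, there are an i.i.d. source with values in $[-1,1]$ and a convex combination $w$ of two FS predictors such that $s(w)\le s$ and

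$$\mathbb ER_n(w)\ge\tfrac{3}{256}\,s^{2/3}n^{1/3}.$$

*Proof:* See Appendix G. ■

Thus the regret in Theorem 1(a), and the corresponding excess MSE $(s/n)^{2/3}$, are optimal up to an absolute constant.

## V. Conclusion

Combinations of FS predictors with $s$ states on average can be matched with regret $\Theta(s^{2/3}n^{1/3})$, however large the hierarchy is. Our results are specific to the square loss, and the predictor that attains the rate without logarithmic factors is not efficient. We leave open whether $O(h)$ operations per sample suffice without a polynomial factor of $h$ in the regret.

## Appendix A: Proof of Theorem 1(a)

*The predictor.* An expert is specified by:

- an integer $M\ge1$;
- a tree $T$ of the form $T_P$;
- integers $j_v$ for $v\in T$, with $j_{\rm root}=1$ and $j_v\in\{1,j_{{\rm parent}(v)}+1\}$ otherwise;
- integers $k_v\ge1$ for $v\in T$.

It runs the clipped predictor of Fact 2 on the features $k_vx_{t,v}/(Mj_v)$, $v\in T$. Its prior weight is $2^{-M-2|T|-\sum_vk_v}$. Induction on the hierarchy gives $\sum_T2^{-|T|}\le1$, so the prior weights sum to at most one. We combine the experts by Fact 1.

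Fix $n$, the data, $w$ and $M$. We select an expert at random and bound its expected cost.

*Choice of the tree.* Put

$$\bar u_v=\sum_{P\ni v}|w_P|,\qquad p_v=\sum_{P:\,v\in T_P}|w_P|.$$

Then $\sum_vp_v\le2s$, and every child $v'$ of $v$ has $p_{v'}=p_v-\bar u_v$.

Draw $\xi$ uniformly from $(0,1/M)$. Let $T$ consist of the root and all nodes with $p_v>\xi$. This set is closed under ancestors and siblings, so it has the form $T_P$. Define $u'_v=u_v/\min\{1,Mp_v\}$ if $p_v>\xi$, and $u'_v=0$ otherwise. Then

$$\mathbb Eu'_v=u_v,\qquad \mathbb E|u'_v|\le\bar u_v,\qquad\mathbb E|T|\le1+2Ms .$$

The random part of $f'_t=\sum_vu'_vx_{t,v}$ comes from the nodes of $\Pi_t$ with $\xi<p_v<1/M$, which are consecutive. Its absolute value is at most $M^{-1}\sum\bar u_v/p_v$, summed over these nodes.

The deepest of these nodes contributes at most $1$ to the sum. Every other one, with successor $v'$, contributes $1-p_{v'}/p_v\le\ln(p_v/p_{v'})$. The random part is therefore at most $M^{-1}(1+\ln\frac1{M\xi})$ in absolute value, and this bound has second moment $5/M^2$. Since $\mathbb Ef'_t=f_t$,

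$$\mathbb E\sum_t(d_t-f'_t)^2\le\sum_t(d_t-f_t)^2+5n/M^2 .\tag{8}$$

*Choice of the scales.* Let $n_v$ count the rounds with $v\in\Pi_t$. If $n_v\ge1$, call $\lfloor\log_2n_v\rfloor$ the order of $v$. Set $j_v=j_{{\rm parent}(v)}+1$ if $v$ has the same order as its parent, and $j_v=1$ otherwise.

At most one child can share the order of its parent. This rule therefore divides the hierarchy into downward paths, with $j_v$ the position of $v$ on its path. The top nodes of distinct paths of order $r$ are incomparable, so there are at most $n/2^r$ such paths.

On a path $v_1,v_2,\dots$ we have $p_{v_i}\ge\sum_{j\ge i}\bar u_{v_j}$. Summing gives $\sum_vj_v\bar u_v\le\sum_vp_v\le2s$. Choose $k_v=1+\lfloor Mj_v|u'_v|\rfloor$. Then

$$\mathbb E\sum_{v\in T}k_v\le1+4Ms .\tag{9}$$

*Cost of the expert.* In this expert's features, $f'_t$ has coefficients of absolute value at most one. The norm term in Fact 2 is thus at most $|T|$. By Hadamard's inequality, the determinant term is at most

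$$\sum_{v\in T}2\ln k_v+\sum_{v\in T}\ln\Big(1+\frac{n_v}{M^2j_v^2}\Big).$$

Nodes with $n_v\le M^2$ contribute at most $|T|\ln2$ to the second sum. Since $\int_0^\infty\ln(1+a^2/y^2)\,dy=\pi a$ for $a>0$, the other nodes contribute at most

$$\sum_{r:\,2^{r+1}>M^2}\frac n{2^r}\cdot\frac{\pi2^{(r+1)/2}}M\le\frac{22n}{M^2}.$$

As $|T|\le\sum_vk_v$, Facts 1 and 2 give, for every $\xi$,

$$\sum_t(d_t-\hat d_t)^2\le\sum_t(d_t-f'_t)^2+C\Big(M+\sum_{v\in T}k_v+\frac n{M^2}\Big).$$

The left side does not depend on $\xi$. Taking expectations and using (8) and (9) yields $R_n(w)\le C(Ms+n/M^2)$. If $s\le n$, take $M=\lceil(n/s)^{1/3}\rceil$. Otherwise use $R_n(w)\le4n$. ■

## Appendix B: Proof of Corollary 1

Part (i) follows by taking expectations in Theorem 1.

For (ii), restart the predictor on epochs of length $2^i$, $i\ge1$. In epoch $i$, clip the data to $[-i,i]$, divide them by $i$, and multiply the prediction by $i$. Summing over epochs, the regret on the clipped data is at most $C\log^2(n+1)$ times the bound of Theorem 1.

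Let $i(t)$ be the epoch of round $t$. Clipping matters only when $Y_t>i(t)$. In such a round, the true instantaneous regret is at most $4Y_t^2$, and the one on the clipped data is at least $-(1+s)^2Y_t^2$. Passing to the true data therefore adds at most

$$\big(4+(1+s)^2\big)\sum_{t\le n}\mathbb E\big[Y_t^2\,\mathbf 1\{Y_t>i(t)\}\big]$$

to the expected regret. Under uniform integrability, the sum is $o(n)$. Under uniformly sub-Gaussian tails, it is $O(\sum_i2^ie^{-ci^2})=O(1)$ for some $c>0$. ■

## Appendix C: Proofs of Lemmas 1 and 2

*Lemma 1.* Each mature node other than the root has used $\tau$ counter increments, which gives the first claim.

If the state of $P$ on $\Pi_t$ is immature, then the counter increased in round $t$ belongs to a node of $T_P$. This happens at most $\tau|T_P|\le2\tau|P|$ times. Hence

$$\|\phi^P\|_2^2=\sum_t\sum_{v\in P\setminus A_t}x_{t,v}^2\le2\tau|P|.$$

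Multiplying by $|w_P|$ and summing over $P$ gives the last claim. ■

*Lemma 2.* We show by induction on $t$ that column $b$ has zero output and has zero registers outside the subtree of $b$.

If $b\notin\Pi_t\cap A_t$, its input is zero and no node of its subtree is rotated, so nothing changes. If $b\in\Pi_t\cap A_t$, the signal is zero after the rotation at $b$, and afterwards it meets only zero registers. This completes the induction.

Orthogonality gives $G_{aa}^2\le n^{-2}+n$ at all times. If round $t$ changes $G_{aa}$ to $G'_{aa}$, then

$$\sin^2\alpha_{t,a}=1-(G_{aa}/G'_{aa})^2\le2\ln(G'_{aa}/G_{aa}).$$

Consequently $\sum_t\sin^2\alpha_{t,a}\le\ln(1+n^3)\le3L$. Part (i) follows from $\kappa_{t,a}^2\le\sin^2\alpha_{t,a}$ and $1-\gamma_t^2\le\sum_a\sin^2\alpha_{t,a}$.

By (3), the run with input $d-\phi$ and zero initial registers has output $\gamma_t(d_t-F_t)$. Subtract from this run $u_b$ times column $b$, for every $b$. The output is unchanged, the input becomes $d-f$, and the initial registers become $-u/n$. By orthogonality, the sum of squared outputs is at most $\|d-f\|_2^2+\|u\|_2^2/n^2$. Since $\|u\|_2\le s\le n$, part (ii) follows. ■

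## Appendix D: Proof of Lemma 3

*Structure.* A node acquires rank $r$ when its size becomes $2^r$. Its parent then has size at least $2^r+1$. If the parent has rank $r$, it therefore acquired that rank earlier and already belongs to a chain of rank $r$. No second child can be appended after this parent, because two children of size at least $2^r$ force its rank above $r$. Hence chains are downward paths.

Ranks are nondecreasing in time and toward the root. If a child and its parent both have rank $r$ now, then the parent had rank $r$ when the child acquired it. The two are therefore consecutive in one chain.

Order the types by increasing $r$, and for equal $r$ by decreasing $i$. We have shown that types are nondecreasing along $a_1,\dots,a_k$, and that adjacent nodes of equal type are members of the same block. Thus at most one block of each type has members on $\Pi_t$, and these members are consecutive. A node that changes block moves to a larger type.

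At most $n$ nodes are mature in any round. Each of $r$ and $i$ therefore takes at most $J=1+\lfloor\log_2n\rfloor$ values.

*Total energy.* Fix a type and an input $y$. Let $V$ be the sum of the squared registers of all mature nodes of strictly smaller type.

In round $t$, these nodes are rotated first. Thus $V$ changes by $y_t^2-\sigma_t^2$, where $\sigma_t$ is the signal after their rotations. A newly mature node has a zero register. When a node moves to the fixed type or beyond it, $V$ decreases by the square of its register.

Since $V$ starts at zero and stays nonnegative, these decreases and the numbers $\sigma_t^2$ have total at most $\|y\|_2^2$. They include every nonzero term of $W_B[y]$ for every block of the fixed type. Hence

$$W_B[y]\le\|y\|_2^2,\qquad\sum_BW_B[y]\le J^2\|y\|_2^2 .\tag{10}$$

*Location of the energy.* Take $y=\phi^P$. A mature node $a\notin T_P$ lies strictly below a mature state of $P$. Thus $\phi_t^P=0$ whenever $a$ is rotated. The nodes rotated before $a$ in that round also lie outside $T_P$. By induction, every register outside $T_P$ stays zero, and so does every signal reaching such a register. Therefore $W_B[\phi^P]=0$ unless a node of $T_P$ occupies a position of $B$.

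A chain meets $T_P$ in an initial segment. If this segment has length $j$, the blocks that meet it have total capacity at most $2j$. Each node belongs to at most $J$ chains. The blocks meeting $T_P$ thus have total capacity at most $2J|T_P|\le4J|P|$.

By the Cauchy–Schwarz inequality, (10) and Lemma 1,

$$\sum_B\sqrt{c_BW_B[\phi^P]}\le\sqrt{4J|P|\cdot2J^2\tau|P|}=\sqrt{8J^3\tau}\,|P| .$$

The map $y\mapsto\sqrt{W_B[y]}$ is the Euclidean norm of a linear function of $y$. Applying the triangle inequality to $\phi=\sum_Pw_P\phi^P$ gives (4). ■

## Appendix E: Proofs of Lemma 4, Proposition 1 and Theorem 1(b)

*Lemma 4.* All operations on $\zeta_B$ keep it in the unit ball. Hence $|g_t|\le1$, $|z_{t,j}|\le1$ and, by Lemma 2(i),

$$\sum_tz_{t,B}^2\le\sum_t\|\kappa_{t,B}\|_2^2\le3Lc_B .\tag{11}$$

Orthogonality gives $\|\theta_{t,B}[\phi]\|_2\le\nu_B$ at all times, so (6) is trivial when $\nu_B=0$. Otherwise put $\vartheta=\theta_B[\phi]/\nu_B$, which lies in the unit ball.

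Consider $\|\zeta_B-\vartheta\|_2^2$, which starts at zero. The gradient step and the projection increase it by at most

$$-2\mu_Bg_t\langle\kappa_{t,B},\zeta_{t,B}-\vartheta_t\rangle+\mu_B^2\|\kappa_{t,B}\|_2^2 .$$

The same rotations then act on $\zeta_B$ and $\vartheta$. They increase the squared distance by at most $\sigma^2/\nu_B^2$, where $\sigma$ is the signal entering $B$ in the run with input $\phi$. A joining node adds the square of its register divided by $\nu_B^2$, and a departing node adds nothing. By the definition of $\nu_B$, the increases from rotations and joining nodes total at most one.

The final squared distance is nonnegative, so

$$\sum_tg_t\langle\kappa_{t,B},\zeta_{t,B}-\vartheta_t\rangle\le\frac1{2\mu_B}+\frac{3Lc_B\mu_B}2\le2L\sqrt{c_B}.$$

This proves (6).

For (7), omit the index $j$ and let $\omega$ be the final weight. The update gives $\mu\sum_tg_tz_t\omega_t=\omega-\epsilon$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, it also gives

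$$\mu\sum_tg_tz_t\le\ln(\omega/\epsilon)+\mu^2\sum_tz_t^2 .$$

Finally, $\nu\ln(\omega/\epsilon)-\omega\le\nu\ln(\nu/\epsilon)\le5L\nu$, with the convention $0\ln0=0$. These three relations prove (7). ■

*Proposition 1.* Let $e_t=d_t-\hat d_t$. Clipping ensures that $e_t(q_t-\hat d_t)\le0$. Hence

$$e_t^2\le(d_t-F_t)^2+2e_t(F_t-\hat d_t)\le(d_t-F_t)^2+2e_t(F_t-q_t).$$

Multiplying by $\gamma_t^2$ and using $e_t^2\le4$ gives

$$e_t^2\le4(1-\gamma_t^2)+\gamma_t^2(d_t-F_t)^2+4g_t\gamma_t(F_t-q_t).\tag{12}$$

Set $\nu_{(v,\pm)}=\max\{\pm u_v,0\}$, and keep $\nu_B$ as in Lemma 4. All these numbers are at most $n^2$, because $\|u\|_1\le s\le n$ and $\nu_B\le\|\phi\|_2\le s\sqrt n$. By (3) and (5),

$$\gamma_t(F_t-q_t)=\sum_j(\nu_j-\omega_{t,j})z_{t,j}+\sum_B\langle\kappa_{t,B},\nu_B\zeta_{t,B}-\theta_{t,B}[\phi]\rangle .$$

Multiply by $g_t$, sum over $t$ and apply Lemma 4. We need (7) only for terms that are not identically zero. There are at most $2nh+nJ\le4(nh)^2$ of them, and each has $1/\mu_j\le3nh$. The contributions are as follows.

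- The quantities $\epsilon/\mu_j$ total at most $12$.
- By Lemma 1, the node terms contribute at most a further $(10L+1)s\sqrt\tau$.
- By (6), (7) and (11), block $B$ contributes at most a further $CL\nu_B\sqrt{c_B}$.

Therefore

$$\sum_tg_t\gamma_t(F_t-q_t)\le CL\Big(s\sqrt\tau+\sum_B\sqrt{c_BW_B[\phi]}\Big).\tag{13}$$

Now sum (12) and use Lemma 2, (13), (4) and $|A_m|\le2n/\tau$. ■

*Theorem 1(b).* For a known horizon $n$, run Algorithm 1 for every power of two $\tau\le n$, and combine the copies by Fact 1. This costs $O(h^2\log n)$ per round and adds at most $8\ln J$ to the regret.

Let $\tau^*=(n/s)^{2/3}/L$. If $\tau^*\ge1$, then $s\le n$, and Proposition 1 for the copy with $\tau^*/2<\tau\le\tau^*$ gives the claim. If $\tau^*<1$, the claim follows from $R_m(w)\le4n$.

To remove the knowledge of $n$, restart on epochs of length $2,4,8,\dots$. The bound holds for every initial segment of an epoch, and the factors $2^{i/3}$ form a geometric series. ■

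## Appendix F: Proof of Theorem 1(c)

Fix a horizon $n\ge2$. If $s\sqrt h>n$, the claim follows from $R_m(w)\le4n$. Assume therefore that $s\sqrt h\le n$, and first suppose that updates are performed in every round.

*Regret.* During the first $m$ rounds there are at most $1+m/\tau$ private arrays. The array of the root has one register, so there are at most $1+(h+1)m/\tau$ registers in total.

The proof of Lemma 2 applies to each array on the rounds that use it. Summing over the arrays gives

$$\sum_t(1-\gamma_t^2)\le3L\Big(1+\frac{(h+1)m}\tau\Big),\qquad\sum_t\gamma_t^2(d_t-F_t)^2\le\sum_t(d_t-f_t)^2+1+\frac m\tau .$$

For the block $B$ of node $a$, the energy $W_B[y]$ is now the sum of $y_t^2$ over the rounds that use its array. Thus $\sum_BW_B[y]=\|y\|_2^2$. Also, $W_B[\phi^P]=0$ unless $a\in T_P$, since otherwise $a$ lies below a mature state of $P$. Lemma 1, the Cauchy–Schwarz inequality and the triangle inequality give

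$$\sum_B\sqrt{c_BW_B[\phi]}\le2s\sqrt{(h+1)\tau}.$$

The proofs of Lemma 4, (12) and (13) apply without change. Hence

$$R_m(w)\le CL\big(hm/\tau+s\sqrt{h\tau}\big).\tag{14}$$

*Cost of a prediction.* Let $G$ be the matrix of column registers of the current array before the round. It is triangular with positive diagonal. Let $\bar x_t$ list the outputs of the mature nodes of $\Pi_t$. Since every column has zero output, $G^T\kappa_t=\gamma_t\bar x_t$. Equation (5) becomes

$$q_t=\big\langle\bar x_t,\;G^{-1}(\theta_t[d]-\omega_{t,B}\zeta_{t,B})\big\rangle+\sum_{v\in\Pi_t\setminus A_t}(\omega_{t,(v,+)}-\omega_{t,(v,-)})x_{t,v}.$$

The second vector in the inner product changes only when this array is updated. We compute and store it at that time, using $O(h^2)$ operations. A prediction then costs $O(h)$, and an update costs $O(h^2)$.

*Subsampling.* Now update with probability $1/h$. The retained rounds form a run to which (14) applies, and their expected number is at most $n/h$.

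The prediction in round $t$ is independent of the coin of round $t$. The expected regret over all rounds is therefore $h$ times the expected regret over the retained rounds. For every $m\le n$, this gives

$$\mathbb ER_m(w)\le CLh\big(n/\tau+s\sqrt{h\tau}\big).$$

The choice $\tau=\lceil(n/(s\sqrt h))^{2/3}\rceil$ yields $Cs^{2/3}n^{1/3}h^{4/3}L$. Restarting on doubling epochs removes the knowledge of $n$. ■

## Appendix G: Proof of Theorem 2

Put $D=s^{2/3}n^{1/3}$, $i=\lfloor\log_2D\rfloor\le h-1$ and $\delta=s/(4D)\le1/4$. Then $n\delta^2=D/16$.

In each round, choose a node $V_t$ of depth $i$ uniformly at random, and let $\Pi_t$ continue to a fixed leaf below it. Nodes of $\Pi_t$ predict $0$ at depths up to $i$ and $1$ at greater depths.

For a set $S$ of nodes of depth $i$, let $P_S$ consist of the children of the nodes in $S$ and the remaining nodes of depth $i$. Give weight $\delta$ to $P_S$ and weight $1-\delta$ to $\{\text{root}\}$. Then

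$$s(w)\le1+2\delta D\le s,\qquad f_t=\delta\,\mathbf 1\{V_t\in S\}.$$

Let $d_t\in\{-1,1\}$ have conditional mean $f_t$, so that $\mathbb ER_n(w)=\sum_t\mathbb E(\hat d_t-f_t)^2$.

Draw $S$ uniformly at random. Fix $t$, and condition on $V_t=v$ and on $S\setminus\{v\}$. The relative entropy of the law of the past under $v\in S$, with respect to its law under $v\notin S$, is at most $n\delta^2/2^i\le1/8$. By Pinsker's inequality, the two laws have total variation distance at most $1/4$.

Since $y^2+(y-\delta)^2\ge\delta^2/2$ for all $y$,

$$\mathbb E(\hat d_t-f_t)^2\ge\frac12\cdot\frac{\delta^2}2\cdot\frac34=\frac{3\delta^2}{16}.$$

The regret averaged over $S$ is therefore at least $3n\delta^2/16=3D/256$, and some $S$ attains at least this value. ■
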